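# Exact exchange rates between noisy and clean samples in high-dimensional PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*—When samples can be bought from sources of different quality, the best purchase is usually determined for one analysis at a time. This paper asks when one acquisition can replace another outright: when can its data be turned into data from the other, with a total error that is negligible next to the noise in a single sample? We work in the Gaussian spiked covariance model with bounded rank, known noise variances, and sample sizes proportional to the dimension $d$. When the components and their variances are unknown, we find the exact exchange rate between any two sources. Raising the noise variance by some factor multiplies the number of samples by that factor. Lowering it by a factor $g>1$ has a phase transition: $n$ samples yield order $d$ cleaner samples if and only if $n/d>(g+\sqrt{g^2-g})^2$. We give the exact yield and a spectral algorithm that attains it. For a single component of known variance, we also show that a multi-source design with nonzero PCA recovery can replace every cleaner design on which optimally weighted PCA does no better.**

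***Index Terms*—comparison of experiments, heterogeneous quality, large-dimensional data, principal component analysis, sample acquisition design**

## I. Introduction

Anyone who collects high-dimensional data under a budget must choose between quality and quantity. The same resources may buy a few samples from a precise instrument, many from an inexpensive sensor, or some of each. Hong and Balzano [1] solved this design problem for optimally weighted principal component analysis (PCA) [2], showing that an extreme point of the constraint polyhedron is optimal.

Their optimum concerns one method and one component, and they note that it can change with the signal variance. A dataset, however, is typically collected before the signal is understood. It is then reused for dimension reduction, sparse PCA, pooling with later data, and so on. These analyses can draw on information that the leading eigenvector does not carry.

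This leads to the question studied here: *what is one acquisition worth in terms of another, if the analysis is not fixed in advance?* Following Blackwell [3], we call one design at least as good as another if its data can be used to manufacture data from the other. For estimating a Gaussian mean, only the total precision $\sum_\ell n_\ell/v_\ell$ matters, where $n_\ell$ samples have noise variance $v_\ell$ [4]. High-dimensional PCA behaves differently. Precision is conserved when quality is traded for quantity, but the reverse trade is costlier and has a sharp threshold.

Several lines of work are related. Sample amplification [5] enlarges a dataset at fixed quality. Average-case reductions [6], [7] convert between sparse spiked models in total variation, which is more demanding than our notion of error, but they track parameters only up to constant or larger factors. The values of heterogeneous samples have been compared for particular tasks, including rank-one estimation [8] and sparse regression [9]. To our knowledge, exact conversion rates for an unknown low-rank signal have not been found before. We build on three existing ideas: spreading a signal over more samples by a random rotation [6], the fact that non-leading eigenvectors carry information [10], [11], and Biane's construction of Markov kernels from Stieltjes transforms [12].

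Section II sets up the model, and Section III states the two main results. Sections IV and V give an example and consequences for design. Sections VI and VII contain the proofs.

## II. Data model and conversion between designs

We use the real Gaussian case of the model in [1]. There are $L$ sources with known noise variances $v_1>\dots>v_L>0$. A *design* $\boldsymbol c\in\mathbb R_+^L$ acquires $n_\ell=\lfloor c_\ell d\rfloor$ samples from source $\ell$. It produces $Y=[Y_1,\dots,Y_L]$ with independent columns, those of $Y_\ell$ having law
$$\mathcal N(0,FF^\top+v_\ell I),\qquad F=U\operatorname{diag}(\sqrt{\lambda_1},\dots,\sqrt{\lambda_k}).$$
The components $U=[u_1,\dots,u_k]$ are orthonormal. The signal variances $\lambda_1\ge\dots\ge\lambda_k\ge0$ stay fixed as $d\to\infty$. Limits of random quantities are in probability.

For a component of variance $\lambda>0$, put $s_\ell=\lambda/v_\ell$. Optimally weighted PCA uses the eigenvectors of
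$$H=\frac1d\sum_\ell\frac{\lambda}{v_\ell(v_\ell+\lambda)}Y_\ell Y_\ell^\top .\tag{1}$$
Its limiting squared overlap with the component [2] is the solution $r=r(\boldsymbol c)\in(0,1)$ of
$$\sum_\ell c_\ell s_\ell^2\,\frac{1-r}{1+s_\ell r}=1,\tag{2}$$
with $r=0$ if $\sum_\ell c_\ell s_\ell^2\le1$.

**Definition (Conversion).** A *converter* from $\boldsymbol c$ to $\boldsymbol c'$ is a sequence of randomized maps $Y\mapsto\hat Y$. It is *valid* at $(\lambda_1,\dots,\lambda_k)$ if, for every sequence $U=U_d$, its output can be coupled with a genuine dataset $Y'$ from design $\boldsymbol c'$, having the same $F$, so that
$$\|\hat Y-Y'\|_{\mathrm F}/\sqrt d\to0.\tag{3}$$
We write

- $\boldsymbol c\succeq\boldsymbol c'$ if, for each $k$, one converter is valid at all signal variances;
- $\boldsymbol c\succeq_\lambda\boldsymbol c'$ if some converter is valid for $k=1$ at the given variance $\lambda$.

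The noise in one sample has norm of order $\sqrt d$, so (3) makes the error in the whole dataset negligible next to it. Call an analysis *stable* if it is a Lipschitz function of $Y'/\sqrt d$, uniformly in $d$. Stable analyses give asymptotically the same output on $\hat Y$ as on $Y'$. Section V-B treats subspace estimators that are not stable.

## III. Main results: exchanging quality and quantity

Let $(c,v)$ denote the design with $\lfloor cd\rfloor$ samples from a single source of noise variance $v$.

**Theorem 1 (Exchange rate for an unknown signal).** *Let $c,c'>0$ and $g=v/v'$. Then $(c,v)\succeq(c',v')$ if and only if $c'\le\Psi_g(c)$, where*
$$\Psi_g(c)=\begin{cases}c/g,& g\le1,\\[2pt] 0,& g>1,\ \sqrt c\le g+\sqrt{g^2-g},\\[4pt] \dfrac{c}{g^2}\left(\dfrac{c-2g\sqrt c+g}{c-2\sqrt c+g}\right)^2,& g>1,\ \sqrt c>g+\sqrt{g^2-g}.\end{cases}$$
*The condition remains necessary if only $k=1$ is required and (3) is relaxed to the operator norm.*

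*Remark 1 (The threshold).* For $g>1$, the yield is positive exactly when $c>1$ and $v(1-c^{-1/2})^2>v-v'$. That is, the smallest eigenvalue of the sample covariance must exceed the noise variance to be removed. The obstruction comes from weak components, which the converter must preserve although PCA cannot find them.

We now describe the converter for $g>1$. Write $n,n'$ for the two sample sizes, and put
$$a=c^{-1/2},\quad a'=c'^{-1/2},\quad b=ga,\quad \rho=b/a',\qquad S=\frac1a\Big(\frac{YY^\top}{nv}-(1+a^2)I\Big).$$
The eigenvalue distribution of $S$ tends to the standardized Marchenko–Pastur law
$$\mu_a(dw)=\frac{\sqrt{(4-w^2)_+}}{2\pi(1+aw+a^2)}\,dw+(1-c)_+\,\delta_{-(a+1/a)}(dw).$$
Let $q$ be the increasing quantile function of $\mu_{a'}$. For $w\ge-2$, define
$$h(w,w')=\frac{(1+ab)(1-\rho^2)+(b-a\rho^2)w-(b-a)\rho w'}{(1-\rho^2)^2-\rho(1+\rho^2)ww'+\rho^2(w^2+w'^2)}\tag{4}$$
and $\eta(w)=1-\int h(w,\cdot)\,d\mu_{a'}$. Let $\zeta(w)=\rho\theta+1/(\rho\theta)$ if $w=\theta+1/\theta$ with $\theta>1/\rho$, and let $\zeta(w)=2$ otherwise. We will show that when $c'\le\Psi_g(c)$, we have $0\le\eta<1$ and
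$$f_w(\xi)=h(w,q(\xi))/(1-\eta(w))$$
is a probability density on $(0,1)$.

**Algorithm 1** Converting noisy samples into cleaner samples

*Input:* data $Y$; parameters $v,v',c'$; rank bound $k$.

1. Compute the eigenpairs $(w_j,e_j)$ of $S$ in decreasing order, with random signs. Replace each $w_j$ by $\max(w_j,-2)$.
2. Choose disjoint sets $J_1,\dots,J_k\subset\{k+1,\dots,d\}$ of size $N=\lfloor\sqrt d\rfloor$ uniformly at random. For each $j>k$, independently draw a label $\xi_j$ from $f_{w_i}$ if $j\in J_i$, and from $f_{w_j}$ otherwise.
3. For each $i\le k$, use a Householder reflection to replace $e_i,(e_j)_{j\in J_i}$ by an orthonormal basis of their span satisfying
$$e_i=\sqrt{\eta(w_i)}\,\hat e_i+\sqrt{(1-\eta(w_i))/N}\sum_{j\in J_i}\hat e_j .$$
Set $\hat e_j=e_j$ for the remaining $j$.
4. Draw a $d\times n'$ matrix $G$ of independent $\mathcal N(0,v')$ entries, with singular values $\sigma_1\ge\dots\ge\sigma_d$ (padded with zeros). Assign $\sigma_{k+1},\dots,\sigma_d$ to the vectors $\hat e_j$, $j>k$, in decreasing order of label. For $i\le k$, assign $[n'v'(1+a'\zeta(w_i)+a'^2)]^{1/2}$ to $\hat e_i$.
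5. Return the matrix $\hat Y$ with these singular values and left singular vectors, and with uniformly random right singular vectors.

The second result concerns a single component whose variance is known, as it is in the design problem of [1]. Here any number of sources may be mixed.

**Theorem 2 (When PCA recovery decides the comparison).** *Fix $\lambda>0$ and suppose $r(\boldsymbol c)>0$. Suppose also that $c_\ell\ge c'_\ell$ for every source $\ell$ that is noisier than the cleanest source used by $\boldsymbol c$. Then*
$$\boldsymbol c\succeq_\lambda\boldsymbol c'\iff r(\boldsymbol c)\ge r(\boldsymbol c').$$

Consider an optimal design from [1] with positive recovery. Suppose it takes as many samples as any feasible design does from each source noisier than the cleanest one it uses. By Theorem 2, it converts into *every* feasible design. In the one-component model it is therefore optimal for all stable analyses at once.

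*Remark 2 (Scope).* We do not claim closeness in total variation. We also do not characterize $\succeq$ between two arbitrary mixed designs; Corollary 3 gives what Theorem 1 implies for mixtures under one budget.

## IV. Illustrative example

**Example 1.** Take the sources of [1, Example 1], with $v_1=2$ and $v_2=1$. For an unknown signal, each clean sample can be exchanged for two noisy ones. The reverse exchange is as follows, in units of $d$.

| Noisy samples $c$ | 11 | 16 | 25 | 100 | 400 |
|---|---|---|---|---|---|
| Most clean samples whose PCA recovery is no better at any $\lambda$ | 2.75 | 4 | 6.25 | 25 | 100 |
| Most clean samples that can be manufactured | 0 | 0.16 | 1.06 | 14.29 | 79.12 |

The first of these quantities is $c/4$, by (2), and the second is $\Psi_2(c)$. Thus one design can beat another at PCA for every signal variance and still be unable to replace it.

Now let $\lambda=10$ be known, and impose the constraints of that example: $c_1\le1.8$, $c_2\le0.9$, and $c_1+3c_2\le3$. The optimum found in [1] is $(1.8,0.4)$, which takes all available noisy samples. By Theorem 2 it converts into every feasible design, including $(0.3,0.9)$, which has more than twice as many clean samples.

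## V. Case studies and insights

### A. A universal source under a single constraint

Let the per-sample costs be $\kappa_\ell>0$, with budgets in units of $d$. Call source $\ell$ *universal* if there is a constant $\tau_0$ such that, for every $\tau$, spending $\tau+\tau_0$ on that source gives a design that is $\succeq$ every design of cost at most $\tau$.

**Corollary 3.** *Source $\ell$ is universal if and only if $\kappa_\ell v_\ell\le\kappa_mv_m$ for every noisier source $m$ and $\kappa_\ell v_\ell^2<\kappa_mv_m^2$ for every cleaner source $m$.*

*Proof.* For $g>1$, we have $g^2\Psi_g(c)=c-4(g-1)\sqrt c+O(1)$ as $c\to\infty$. Necessity follows by taking single-source targets and letting $\tau\to\infty$. For sufficiency, split the samples into one group per target source and convert the groups independently. A group of size $\kappa_mc'_m/\kappa_\ell$ suffices if $v_m\ge v_\ell$. If $v_m<v_\ell$, the strict inequality shows that the same size plus a constant suffices. ∎

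### B. Estimators that exploit structure

An estimator tuned to sparsity, for example, need not be stable. Its performance still transfers after an arbitrarily small concession.

**Proposition 4.** *Fix $\epsilon>0$ and a converter from $\boldsymbol c$ to $\boldsymbol c'$. Let $\hat P$ be any estimator that returns a rank-$k$ orthogonal projection from design $\boldsymbol c'$ with all noise variances raised by $\epsilon$. There is an estimator $\tilde P$, using design $\boldsymbol c$ and $\lfloor\epsilon d\rfloor$ extra samples from any one source, such that*
$$\mathbb E\operatorname{tr}(\tilde PFF^\top)\ge\mathbb E\operatorname{tr}(\hat PFF^\top)-\epsilon(1+\lambda_1)-o(1)$$
*for every sequence $U$, at all variances where the converter is valid.*

*Proof.* Form $\lceil e^{\delta d}\rceil$ candidates $\hat P(\hat Y+\sqrt\epsilon\,G_j)$ with independent standard Gaussian $G_j$. Keep the one that captures the most energy of the extra samples. For small $\delta>0$ not depending on the signal, a chi-square tail bound and a union bound show that, with probability tending to one, its score $\operatorname{tr}(PFF^\top)$ is within $\epsilon(1+\lambda_1)/2$ of the best candidate's.

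Now condition on $(\hat Y,Y')$. The score of $\hat P(Y'+\sqrt\epsilon\,G_1)$ is bounded, so it exceeds its conditional mean minus $\epsilon/2$ with probability at least a constant $p_0>0$. By Cauchy–Schwarz, each candidate reaches that level with probability at least $p_0^2\exp(-\|\hat Y-Y'\|_{\mathrm F}^2/\epsilon)=e^{-o(d)}$. Hence some candidate does, with probability tending to one. ∎

## VI. Proof of main result (Theorem 1)

Stages 1 and 2 describe what a dataset reveals about a component, for an arbitrary nonzero design. Stage 3 treats $g\le1$. For $g>1$, Stage 4 proves necessity, and Stages 5 and 6 prove sufficiency. Primes mark quantities of the target design. Columns of $U$ with zero signal variance are dropped.

### Stage 1. Spectral limits

Fix a component $u_i$ of variance $\lambda$. With $H$ from (1), put
$$z_0=1+\sum_\ell c_\ell s_\ell,\qquad K=z_0I-H,\qquad \Phi(x)=\sum_\ell\frac{c_\ell s_\ell^2x}{1+s_\ell x}-\frac{x}{1-x}.$$
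By (2), $r$ is the largest zero of $\Phi$ in $[0,1)$.

**Lemma 5.** *The eigenvalue distribution of $K$ tends to a law $\mu$ on $(0,z_0]$, and $x(z):=1-\int(t-z)^{-1}\mu(dt)$ satisfies $\Phi(x(z))=z$. For continuous $f$,*
$$u_i^\top f(K)u_j\to\delta_{ij}\Big[rf(0)+\int\frac{f(t)}{t}\,\mu(dt)\Big].\tag{5}$$

*Proof.* Put $\omega_\ell=s_\ell/(1+s_\ell)$ and $\tilde z=z_0-z$, with $z$ nonreal. By the Marchenko–Pastur theorem [13], the limit $\mu$ exists and $\mathcal G=\lim d^{-1}\operatorname{tr}(\tilde z-H)^{-1}$ satisfies
$$\tilde z=1/\mathcal G+\sum_\ell c_\ell\omega_\ell/(1-\omega_\ell \mathcal G).$$
Since $\mathcal G=1-x$, this says $\Phi(x)=z$.

Write $H=XX^\top$, where $X$ is $Y$ with its columns rescaled. Let $X_1=U^\top X$ and $X_2=U_\perp^\top X$. The Schur complement formula gives
$$U^\top(\tilde z-H)^{-1}U=(\tilde z-X_1MX_1^\top)^{-1},\qquad M=I+X_2^\top(\tilde z-X_2X_2^\top)^{-1}X_2 .$$
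By the Sherman–Morrison formula and concentration of quadratic forms, the diagonal entries of $M$ in block $\ell$ tend to $1/(1-\omega_\ell\mathcal G)$. The rows of $X_1$ are independent of each other and of $M$, and row $i$ has variance $s_\ell/d$ in block $\ell$. So $\tilde z-X_1MX_1^\top$ tends to a diagonal matrix whose $i$th entry is
$$\tilde z-\sum_\ell\frac{c_\ell s_\ell}{1-\omega_\ell\mathcal G}=-\frac zx .$$
The spectral measure of $K$ at $u_i$ therefore tends to a law $\nu$ with $\int(t-z)^{-1}\nu(dt)=-x(z)/z$, and the cross terms vanish.

It follows that $\int t(t-z)^{-1}\nu(dt)=1-x(z)$, so $t\,\nu(dt)=\mu(dt)$. Hence $\nu$ lives on $[0,z_0]$ and $\mu$ on $(0,z_0]$. As $z$ increases through $(-\infty,0)$, $x(z)$ decreases from $1$ to $\nu\{0\}$. Thus $\nu\{0\}$ is the largest zero of $\Phi$ in $[0,1)$, which is $r$. ∎

We also use two facts from [14]. The only possible atom of $\mu$ is at $z_0$, with mass $(1-\sum_\ell c_\ell)_+$. Moreover, $x$ extends continuously from the upper half-plane to $\mathbb R\setminus\{z_0\}$.

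For a single source, put $\theta=\lambda\sqrt c/v$. Then $K=(1+\theta^2-\theta S)/(1+a\theta)+o(1)$, and (5) becomes (compare [11])
$$U^\top f(S)U\to\operatorname{diag}\Big(\int f\,d\nu_{\theta_i}\Big),\qquad \nu_\theta=\frac{1+a\theta}{1-\theta w+\theta^2}\,\mu_a+\frac{(\theta^2-1)_+}{\theta(\theta+a)}\,\delta_{\theta+1/\theta}.\tag{6}$$
For fixed $i$, the eigenvalue $w_i$ tends to $\theta_i+1/\theta_i$ if $\theta_i>1$, and to $2$ otherwise [15]. For pure noise, the eigenvalues of $S$ that come from the extreme nonzero singular values tend to $\pm2$ [13].

### Stage 2. The posterior of a single component

Let $k=1$ and write $u=u_1$. Let $\phi$ be the reciprocal of the increasing quantile function of $\mu$, and define the concave *capture curve*
$$R(\alpha)=r+\int_0^\alpha\phi,\qquad 0\le\alpha\le1 .$$
Let $E=[e_1,\dots,e_d]$ be chosen uniformly among the eigenbases of $H$ in decreasing order. Then $y=E^\top u$ satisfies
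$$y_1^2\to r,\qquad \sum_{i\le\alpha d}y_i^2\to R(\alpha)\quad(0<\alpha\le1).\tag{7}$$
The second limit follows from (5). An atom of $\mu$ causes no difficulty: it corresponds to the null space of $H$, which is then separated from the rest of the spectrum and carries a uniform basis. The first limit is the result of [2] when $r>0$, and follows from the second when $r=0$.

Define $p_1\ge\dots\ge p_d$ by $p_1+\dots+p_i=R(i/d)$. Let $\gamma$ have independent coordinates, with $\gamma_1=\pm\sqrt{p_1}$ equiprobable and $\gamma_i\sim\mathcal N(0,p_i)$ for $i\ge2$. Split the indices $2,\dots,d$ into the blocks $I_j=\{i\ge2:(j-1)d/m<i\le jd/m\}$. Let $B_m$ apply a random sign to coordinate 1 and an independent Haar orthogonal matrix to each block. Write $W_2$ for Wasserstein distance and $\mathcal L$ for law.

**Lemma 6.** *Let $u$ be uniform on the unit sphere.*

*(a) Any random unit vector $y$ satisfying (7) has $\lim_m\limsup_d\mathbb E\,W_2^2(\mathcal L(B_my\mid y),\mathcal L(\gamma))=0$.*

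*(b) $\mathbb E\,W_2^2(\mathcal L(E^\top u\mid Y,E),\mathcal L(\gamma))\to0$.*

*(c) If $A$ is symmetric, $\|A\|\le1$, and $A$ is computed from $Y$, $E$ and independent randomness, then $u^\top Au-\sum_ip_i\,e_i^\top Ae_i\to0$.*

*(d) If $\boldsymbol c\succeq_\lambda\boldsymbol c'$, even with the operator norm in (3), then $R\ge R'$. In particular, $r\ge r'$.*

*Proof.* (a) Realize block $j$ of $B_my$ as $\|y_{I_j}\|\,g_j/\|g_j\|$ with $g_j$ standard Gaussian. By (7), this is $o(1)$ in mean square from $\sqrt{\bar p_j}\,g_j$, where $\bar p_j$ is the mean of $p$ on $I_j$. Building $\gamma$ from the same Gaussians costs at most a further $\sum_j\sum_{i\in I_j}|p_i-\bar p_j|$. In the limit this is the $L^1$ distance from $\phi$ to its $m$-step average, which vanishes as $m\to\infty$. The first coordinates are coupled through their signs.

(b) Given $(Y,E)$, the density of $y=E^\top u$ is proportional to $\exp(\frac d2y^\top E^\top HEy)$. Given also the block norms, the block directions are independent and the sign of $y_1$ is uniform. Let $\Delta_j$ be the spread of the eigenvalues of $H$ on $I_j$. Direction $j$ has relative entropy at most $\frac d2\Delta_j\|y_{I_j}\|^2$ with respect to the uniform law.

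On the unit sphere of $\mathbb R^D$, the squared $W_2$ distance to the uniform law is at most $2/(D-2)$ times the relative entropy [16]. So for large $d$, moving the posterior of $y$ to that of $B_my$ costs on average at most
$$\mathbb E\sum_j\|y_{I_j}\|^2\min\{4,\ 2m\Delta_j\|y_{I_j}\|^2\}.$$
The limit of $\|y_{I_j}\|^2$ is at most $1/j$. Also $\sum_j\Delta_j\le\|H\|\le C$ with probability tending to one. Splitting the sum at $j=\delta m$ bounds its limit superior by $4\int_0^\delta\phi+2C/(\delta^2m)$. Let $m\to\infty$ and then $\delta\to0$, and combine with (a) and the convexity of $W_2^2$.

(c) By (b), we may replace $E^\top u$ by a copy of $\gamma$ independent of $(E,A)$. The resulting quadratic form has the stated conditional mean. Its variance is at most $2\sum_{(i,j)\ne(1,1)}p_ip_j(e_i^\top Ae_j)^2\le4p_2\to0$.

(d) Validity for every sequence $u$ implies validity for uniform $u$. Form $\hat K$ from $\hat Y$ as $K'$ is formed from $Y'$, and let $f$ be continuous with values in $[0,1]$. Then $\|f(\hat K)-f(K')\|\to0$. Applying (5) to $K'$ and (c) to $f(\hat K)$ gives
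$$r'f(0)+\int\frac{f(t)}t\,\mu'(dt)\le R\Big(\int f\,d\mu'\Big).$$
Let $f$ tend to $1$ below the $\alpha$-quantile of $\mu'$ and to $0$ above it, with the value at the quantile chosen so that $\int f\,d\mu'\to\alpha$. This gives $R'(\alpha)\le R(\alpha)$. ∎

### Stage 3. Trading quality for quantity

Let $g\le1$. By (2), $1-r\sim v/(c\lambda)$ as $\lambda\to\infty$. So Lemma 6(d) forces $c'/v'\le c/v$, that is, $c'\le c/g$.

For sufficiency we may take $c'=c/g$, since columns can be discarded. Append $n'-n$ columns of $\mathcal N(0,v)$ noise to $Y$, and multiply on the right by $g^{-1/2}V$ with $V$ Haar orthogonal. Write the signal part of $Y$ as $FZ$, with $Z$ standard Gaussian. The output is $F(g^{-1}ZZ^\top)^{1/2}\Omega$ plus independent $\mathcal N(0,v')$ noise, where $\Omega$ has uniformly random orthonormal rows and is independent of $Z$.

Replacing $g^{-1}ZZ^\top$ by an independent Wishart matrix with $n'$ degrees of freedom gives a genuine dataset. Both matrices equal $n'(I+o(1))$, so (3) holds.

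### Stage 4. Necessity for $g>1$

From now on $b>a$. Since $\rho=g\sqrt{c'/c}$, the condition $c'\le\Psi_g(c)$ is equivalent to
$$a<1\quad\text{and}\quad(1+ab-2b)-\rho(1+ab-2a)\ge0.\tag{8}$$
It implies $\rho<1$ and $b<1$. The second expression in (8), multiplied by $1+\rho$, is the numerator of (4) at $(w,w')=(-2,2)$.

A component with parameter $\theta$ has parameter $\rho\theta$ in the target design. Apart from its outlier atom, $\nu'_{\rho\theta}$ has $\mu_{a'}$-density
$$\psi(\theta,w')=\frac{1+b\theta}{D(\theta,w')},\qquad D(\theta,w')=1-\rho\theta w'+\rho^2\theta^2 .$$
Direct expansion gives
$$h(\theta+\theta^{-1},w')=\frac{(\theta+a)\psi(\theta,w')-(\theta^{-1}+a)\psi(\theta^{-1},w')}{\theta-\theta^{-1}},\tag{9}$$
and shows that the denominator of (4) is $D(\theta,w')D(\theta^{-1},w')$. In particular, for $\theta=e^{\mathrm i\varphi}$,
$$\operatorname{Im}\frac{\theta\,\psi(\theta,w')}{1+a\theta}=\frac{\sin\varphi}{|1+a\theta|^2}\,h(2\cos\varphi,w').\tag{10}$$

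Suppose one converter is valid in operator norm for $k=1$ and all $\lambda$. Let $(\hat w_j,\hat e_j)$ be the eigenpairs of the matrix $\hat S$ formed from its output with the target parameters. Define the probability measure
$$\Gamma_d=\frac1d\sum_{i,j}(e_i^\top\hat e_j)^2\,\delta_{(w_i,\hat w_j)} .$$
Take $0<\theta<1$ and $u$ uniform, and put $C_\theta(w)=(1+a\theta)/(1-\theta\min(w,2)+\theta^2)$. Here $r=0$, and convergence of quantiles gives $\sum_i|p_i-C_\theta(w_i)/d|\to0$. For bounded continuous $f$, we can evaluate $u^\top f(\hat S)u$ both by Lemma 6(c) and by (6) for the target. This yields
$$\int C_\theta(w)f(w')\,d\Gamma_d\to\int f(w')\,\psi(\theta,w')\,\mu_{a'}(dw').\tag{11}$$
The marginals of $\Gamma_d$ tend to $\mu_a$ and $\mu_{a'}$.

So far, each $\theta$ refers to a different law of $Y$. However, for $\theta<1$ that law and the pure noise law are mutually contiguous. This is proved for the eigenvalues in [17, Theorem 7], and for uniform $u$ the likelihood ratio depends only on them. Hence all these limits hold under pure noise.

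We can therefore choose realizations of $\Gamma_d$ along which the marginals converge and (11) holds for all rational $\theta\in(0,1)$ and a countable determining family of $f$. Let $\Gamma$ be a weak limit point. For $\mu_{a'}$-almost every $w'$, its conditional law $\Gamma_{w'}$ is supported in $\operatorname{supp}\mu_a$ and satisfies
$$\int\frac{\Gamma_{w'}(dw)}{\theta+\theta^{-1}-w}=\frac{\theta\,\psi(\theta,w')}{1+a\theta}.\tag{12}$$
By analytic continuation, (12) holds throughout the unit disk, except possibly at $-1/a$. Take such a $w'\in(-2,2)$. There are three consequences.

- The right side has nonreal poles of modulus $1/\rho$. The left side has no nonreal poles in the disk, so $\rho\le1$.
- If $a\ge1$, the right side vanishes at $\theta=-1/b$. The left side is negative there, because $-(b+1/b)$ lies below $\operatorname{supp}\mu_a$. So $a<1$.
- The left side has positive imaginary part in the upper half-disk. By (10), $h(w,w')\ge0$ for almost every $w\in(-2,2)$.

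The numerator of (4) is thus nonnegative on a dense subset of $[-2,2]^2$, and so at $(-2,2)$. This is (8).

### Stage 5. One Markov kernel for all signal variances

Assume (8). For $w\ge-2$, put $T_w=h(w,\cdot)\mu_{a'}+\eta(w)\delta_{\zeta(w)}$. We show that $T_w$ is a probability measure, weakly continuous in $w$, and that
$$\int T_w\,\nu_\theta(dw)=\nu'_{\rho\theta}\qquad\text{for all }\theta\ge0.\tag{13}$$

*(Positivity.)* Let $w'\in[-2,2]$. The denominator of (4) is positive except at $(\rho+1/\rho,2)$. The numerator is strictly increasing in $w$ and strictly decreasing in $w'$, so by (8) it is positive except possibly at $(-2,2)$.

If $a'>1$, there is also the atom $w'=-(a'+1/a')$. There $\psi=1/(1+\beta\theta)$ with $\beta=\rho/a'<1$, and (9) gives $h=(1-a\beta)/(1+\beta w+\beta^2)>0$. In particular, $\eta<1$ in all cases.

*(Mass and continuity.)* We have $\int\psi(\theta,\cdot)\,d\mu_{a'}=1$ for $0\le\theta<1/\rho$, and hence for all complex $|\theta|<1/\rho$ by analyticity. So (9) gives $\eta(w)=0$ for $-2\le w<\rho+1/\rho$, where $h$ is continuous. For $\theta>1$, (9) gives
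$$T_{\theta+1/\theta}=\frac{(\theta+a)\,\nu'_{\rho\theta}-(\theta^{-1}+a)\,\nu'_{\rho/\theta}}{\theta-\theta^{-1}},\tag{14}$$
because both sides have the same $\mu_{a'}$-part and total mass one. Only $\nu'_{\rho\theta}$ can have an outlier atom, so $\eta\ge0$. By Scheffé's lemma, $\nu_\theta$ and $\nu'_\theta$ are weakly continuous in $\theta$. Hence $T_w$ is weakly continuous in $w$.

*(Identity (13).)* Fix $w'\in\operatorname{supp}\mu_{a'}$. The function $\theta\psi(\theta,w')/(1+a\theta)$ is analytic on the closed unit disk, vanishes at zero, and has real Taylor coefficients. These are the Fourier sine coefficients of (10). With $w=2\cos\varphi$, we also have
$$\sum_{j\ge1}\theta^j\sin j\varphi=\frac{\theta\sin\varphi}{1-\theta w+\theta^2},\qquad \mu_a(dw)=\frac{2\sin^2\varphi\,d\varphi}{\pi|1+ae^{\mathrm i\varphi}|^2}.$$
Summing the Taylor series therefore gives
$$\frac{\psi(\theta,w')}{1+a\theta}=\int\frac{h(w,w')}{1-\theta w+\theta^2}\,\mu_a(dw),\qquad|\theta|<1 .$$
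This is (13) for $\theta<1$, and $\theta=1$ follows by continuity. For $\theta>1$, (6) gives
$$\nu_\theta=\frac{\theta^{-1}+a}{\theta+a}\,\nu_{1/\theta}+\frac{\theta-\theta^{-1}}{\theta+a}\,\delta_{\theta+1/\theta},$$
so (13) follows from the case $1/\theta$ and (14).

### Stage 6. Validity of Algorithm 1

Let $G$ be the matrix from Step 4. We compare $\hat Y$ with the genuine dataset $Y'=(I+FF^\top/v')^{1/2}G$.

*(Singular values.)* After division by $\sqrt d$, the top $k$ singular values of $\hat Y$ and $Y'$ have the same limits, by the definition of $\zeta$. The matrix $Y'^\top Y'-G^\top G$ is positive semidefinite of rank at most $k$. So $\sigma_j\le\sigma_j(Y')\le\sigma_{j-k}$ for $k<j\le\min(d,n')$. Over this range,
$$\sum_j(\sigma_j(Y')-\sigma_j)^2\le k\sigma_1\max_j(\sigma_{j-k}-\sigma_j)=o(d),$$
since the nonzero singular values of $G/\sqrt d$ fill an interval and have no outliers. Thus the sorted singular values of $\hat Y$ and $Y'$ are $o(\sqrt d)$ apart in Euclidean norm.

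*(Spectral measures.)* Put $y_j=U^\top e_j$ and $\hat y_j=U^\top\hat e_j$. The measures in (6) have no atoms in $[-2,2]$, so $\max_{j>k}\|y_j\|\to0$. The sets $J_i$ are random and of size $o(d)$, so $\sum_{j\in J_i}\|y_j\|^2\to0$. Also, $\eta(w_j)=0$ for all $j>k$ with probability tending to one.

Step 3 therefore gives $\hat y_i\hat y_i^\top=\eta(w_i)y_iy_i^\top+o(1)$ for $i\le k$. With Chebyshev's inequality for the labels, it also gives, for bounded measurable $\chi$,
$$\sum_{j>k}\chi(\xi_j)\,\hat y_j\hat y_j^\top=\sum_{j=1}^dy_jy_j^\top\int_0^1\chi(\xi)\,h(w_j,q(\xi))\,d\xi+o(1).\tag{15}$$

Since $\int h(w,w')\mu_a(dw)=1$, the empirical law of the labels tends to the uniform law. Hence the eigenvalue of $\hat S$ at $\hat e_j$ is $q(\xi_j)+o(1)$, uniformly over $j>k$. The only exceptions are labels within $\delta$ of the single jump that $q$ has when $c'<1$, where $\delta>0$ is arbitrary. By (15), these carry weight $O(\delta)+o(1)$, because $h$ is locally bounded away from $w'=2$.

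Taking $\chi=f\circ q$ for continuous $f$, and using (6) and (13), we obtain
$$U^\top f(\hat S)U=\sum_jy_jy_j^\top\int f\,dT_{w_j}+o(1)\to\operatorname{diag}\Big(\int f\,d\nu'_{\rho\theta_i}\Big).$$
This is also the limit of $U^\top f(S')U$.

*(Coupling.)* We use the following consequence of the orthogonal Procrustes formula:
$$\min_{Q\text{ orthogonal}}\|QM_1-M_2\|_{\mathrm F}\le\|(M_1^\top M_1)^{1/2}-(M_2^\top M_2)^{1/2}\|_{\mathrm F}.\tag{16}$$
Let $A=(\hat Y\hat Y^\top/d)^{1/2}$ and $A'=(Y'Y'^\top/d)^{1/2}$. Matching eigenvectors gives an orthogonal $O$ with $\|OAO^\top-A'\|_{\mathrm F}\to0$. Then $OU$ and $U$ have the same limiting matrix-valued spectral measure under $A'$.

Cover the spectrum of $A'$ by $O(1/\epsilon)$ disjoint intervals of length $\epsilon$ whose endpoints are not atoms of that limit. Let $P_j$ be the corresponding spectral projections. The Gram matrices of $P_jOU$ and $P_jU$ differ by $o(1)$. By (16), some orthogonal map $Q_j$ of the range of $P_j$ takes $P_jOU$ to $P_jU+o(1)$ and is the identity off a subspace of dimension at most $2k$.

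Each $Q_j$ has a commutator with $A'$ of squared Frobenius norm at most $8k\epsilon^2$. So $Q=(\bigoplus_jQ_j)O$ satisfies
$$QU=U+o(1),\qquad\|QAQ^\top-A'\|_{\mathrm F}^2=O(\epsilon)+o(1).$$
A further rotation, within $o(1)$ of the identity in Frobenius norm, makes $QU=U$ exactly. Let $\epsilon\to0$ slowly and apply (16) to the transposes. This gives orthogonal $Q,V$ with $QU=U$ and $\|Q\hat YV-Y'\|_{\mathrm F}=o(\sqrt d)$.

Finally, let $Q_0$ be Haar among the orthogonal matrices fixing $U$, and let $V_0$ be Haar orthogonal, independently of everything else. The laws of $\hat Y$ and $Y'$ are invariant under both groups. Hence $Q_0Q\hat YVV_0$ has the law of $\hat Y$, and $Q_0Y'V_0$ has the law of $Y'$. This pair satisfies (3). ∎

## VII. Proof of Theorem 2

Necessity is Lemma 6(d). For sufficiency, Stage 1 uses a classical majorization argument to reduce the claim to $R\ge R'$. Stage 2 contains the main step, and Stage 3 concludes.

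### Stage 1. A higher capture curve gives a converter

Suppose $R\ge R'$. Then $p$ majorizes $p'$. By Horn's theorem [18], there is an orthogonal $W$ with $\sum_jW_{ij}^2p_j=p'_i$. The law of $y=E^\top u$ does not depend on $u$, and Lemma 6(c) shows that $Wy$ satisfies (7) for the target. By Lemma 6(a), $B_mWy$ is $o(1)$ from $\gamma'$ in $W_2$ if $m\to\infty$ slowly enough.

Draw an independent dataset $\tilde Y$ from design $\boldsymbol c'$ with a uniformly random component, and let $\tilde E$ be its eigenbasis. Output
$$\hat Y=O\tilde Y,\qquad O=EW^\top B_m^\top\tilde E^\top .$$
The vector $\tilde E^\top O^\top u=B_mWy$ is independent of $(\tilde Y,\tilde E)$. By Lemma 6(b), we can adjoin a vector $\tilde u$ such that $(\tilde u,\tilde Y)$ has the genuine joint law and $\|O\tilde u-u\|\to0$.

Let $Q$ be the plane rotation taking $O\tilde u$ to $u$, and let $Q_0$ be an independent Haar matrix fixing $u$. Given everything else, $Q_0QO$ is uniform among the orthogonal maps taking $\tilde u$ to $u$. So $Q_0QO\tilde Y$ is a genuine dataset with component $u$, while $Q_0\hat Y$ has the law of $\hat Y$. Their distance is at most $\|Q-I\|_{\mathrm F}\|\tilde Y\|=o(\sqrt d)$.

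### Stage 2. Trading away the cleanest source raises the curve

Take a design with $r>0$. Let $m$ be the cleanest source in use and let $i$ be a noisier source. Move the design with velocity
$$\dot c_i=(1+s_ir)/s_i^2,\qquad\dot c_m=-(1+s_mr)/s_m^2 .$$
Then
$$\dot\Phi(\xi)=\frac{(s_m-s_i)\,\xi(\xi-r)}{(1+s_i\xi)(1+s_m\xi)},\qquad\dot z_0>0,\qquad\dot c_i+\dot c_m>0,$$
so $r$ stays fixed. We show that $R$ does not decrease. Note that
$$R(\alpha)=r+\inf_{z>0}\{\alpha/z+\Lambda(z)\},\qquad\Lambda(z):=\int(1/t-1/z)_+\,\mu(dt).$$
The identity $\Lambda(z)=1-r-\int\min(1/t,1/z)\,d\mu$ shows that $\Lambda(z)$ is continuous along the move and constant while $z_0\le z$. It is therefore enough to prove $\dot\Lambda(z)\ge0$ for $z<z_0$, in the interior of the move. There, relabel the sources in use so that $s_1<\dots<s_m$, and put $\sigma_\ell=-1/s_\ell$.

*(A formula for $\dot\Lambda$.)* Let $J(x)=\int_r^x\dot\Phi(\xi)\,d\xi$, integrating in the lower half-plane. For $\operatorname{Im}z>0$, the equation $\Phi(x)=z$ gives $\dot x=-\dot\Phi(x)\,\partial_zx$. The function $\int\log(t-z)\,\mu(dt)$ has $z$-derivative $x-1$, so its velocity is $J(1)-J(x(z))$.

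Taking imaginary parts on the real axis shows that $N(t)=\mu((0,t])$ satisfies
$$\pi\dot N(t)=\operatorname{Im}J(x(t)),\qquad t<z_0 .$$
This passage to the boundary is justified by integrating along the move and using dominated convergence. Indeed, $\Phi(x)=z$ keeps $x$ bounded and away from the poles $\sigma_\ell$ when $z$ is bounded and away from $z_0=\Phi(\infty)$.

Since $r$ is a simple zero of $\Phi$, the function $x(t)$ is real near $t=0$, with $x(0)=r$ and $J(x(t))=O(t^2)$. Using $\Lambda(z)=\int_0^zN(t)t^{-2}dt$ and integrating by parts gives
$$\pi\dot\Lambda(z)=\operatorname{Im}\int_r^{x(z)}\Big(\frac1{\Phi(\xi)}-\frac1z\Big)\dot\Phi(\xi)\,d\xi .\tag{17}$$
The path is the algebraic curve $x([0,z])$. It lies in the closed lower half-plane and avoids the poles of the integrand, all of which are real by the zero count below.

*(Nonreal $x$.)* The rational function $\Phi$ has degree $m+1$ and runs from $-\infty$ to $+\infty$ on each interval $(\sigma_j,\sigma_{j+1})$. So its zeros are $0$, $r$, and one $\beta_j$ in each such interval. If $x=x(z)$ is nonreal, the zeros of $\Phi-z$ are $x$, $\bar x$, and one $\alpha_j\in(\beta_j,\sigma_{j+1})$ for each $j<m$.

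With $\beta_m:=\sigma_m$, the integrand in (17) is therefore a negative constant times
$$\frac{(\xi-x)(\xi-\bar x)}{\xi-\sigma_i}\cdot\frac{\prod_{j<m}(\xi-\alpha_j)}{\prod_{j\le m}(\xi-\beta_j)} .$$
The $\alpha_j$ interlace the $\beta_j$, so the last factor is a positive combination of the functions $1/(\xi-\beta_j)$. Also, $1/[(\xi-\sigma_i)(\xi-\beta_j)]$ is the average of $(\xi-\sigma)^{-2}$ over $\sigma$ between $\sigma_i$ and $\beta_j$. Deform the path to the segment from $r$ to $x$. For $\sigma<0$, write $x-\sigma=|x-\sigma|e^{-\mathrm i\vartheta}$ with $0<\vartheta<\pi$. Direct integration gives
$$\operatorname{Im}\int_r^x\frac{(\xi-x)(\xi-\bar x)}{(\xi-\sigma)^2}\,d\xi=-2|x-\sigma|(\sin\vartheta-\vartheta\cos\vartheta)<0 .$$
Hence $\dot\Lambda(z)>0$.

*(Real $x$.)* The function $\dot\Lambda$ is continuous on $(0,z_0)$ and vanishes near $0$. It remains to consider a maximal open interval on which $x$ is real. There $\dot N=\sum_{\ell:\sigma_\ell>x}\dot c_\ell$ is constant, so $\dot\Lambda$ is monotone. By the previous case, $\dot\Lambda\ge0$ at every endpoint other than $z_0$.

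Suppose the interval ends at $z_0$. Either $\mu$ has an atom there and $x\to-\infty$, or all the mass of $\mu$ lies to the left and $x>1$. So $\dot N$ equals $\dot c_i+\dot c_m$ or $0$, and $\dot\Lambda$ is nondecreasing. Thus $\dot\Lambda\ge0$ throughout.

### Stage 3. Joining the two designs

Let $r=r(\boldsymbol c)\ge r(\boldsymbol c')$, and let $m$ be the cleanest source used by $\boldsymbol c$. Increase $c'_m$ until $r(\boldsymbol c')=r$. This is harmless, since the extra columns can be discarded. By (2),
$$\sum_\ell(c'_\ell-c_\ell)\frac{s_\ell^2}{1+s_\ell r}=0 .$$
Surpluses $c'_\ell>c_\ell$ occur only for $\ell\ge m$, and deficits only for $\ell\le m$. If $\boldsymbol c'\ne\boldsymbol c$, then the cleanest source used by $\boldsymbol c'$ has a surplus and some noisier source has a deficit. Trade between them as in Stage 2 until one of the two is cleared.

At most $L$ such trades lead from $\boldsymbol c'$ to $\boldsymbol c$. Hence $R\ge R'$, and Stage 1 completes the proof. ∎
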